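# Length functions with few bits for the unit capacity concurrent flow problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum congestion of a unit-capacity concurrent flow is certified by a length function on the edges. On an undirected $m$-edge graph, a cut uses one bit per edge and can lose a factor of $\Theta(\log m)$, while Klein, Plotkin, Stein and Tardos showed that $O(\log m)$ bits per edge lose almost nothing. We ask what can be certified with integer lengths of $b$ bits. For the all-pairs demands of Leighton and Rao and $\sqrt{\log m}\le b\le\log m$, we prove that the worst-case loss is $\Theta(\sqrt{(\log m)/b})$. The lower bound holds for every $b\le \log m$, and so does an upper bound of $O((\log m)/b)$ for arbitrary demands. We also show that a constant-factor certificate may need $\Omega(\log m)$ distinct lengths, whatever their size. The main upper bound uses the entropy of random walks. The lower bounds come from an obstacle problem on a high-dimensional torus.

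## 1 Introduction

In the unit-capacity concurrent flow problem, we must send $d(i)$ units of flow from $s_i$ to $t_i$ for each commodity $i$ in an undirected graph with $n$ nodes and $m$ edges. The goal is to minimize the *congestion*, the largest total flow on an edge. Every nonzero length function $\ell\ge0$ on the edges proves that the minimum congestion $w^*$ is at least

$$\mathrm{val}(\ell)=\frac{\sum_i d(i)\,\mathit{dist}_\ell(s_i,t_i)}{|\ell|_1},\qquad |\ell|_1=\sum_e\ell(e).$$

By linear programming duality, some $\ell$ has value exactly $w^*$.

The algorithms of Klein, Plotkin, Stein and Tardos [11] construct a nearly optimal length function together with the flow. They economize on this function in two ways [11, Section 4.3]. They keep only $O(\log m)$ bits of each length, and for fixed accuracy they draw all lengths from a table with $O(\log m)$ entries. At the other extreme, the sparsest cut algorithm of Leighton and Rao [13], their first application, turns the length function into a cut. A cut needs one bit per edge, but loses a factor of $\Theta(\log m)$ in the worst case.

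In this paper, we study what lies between these extremes. A length function is *$b$-bit* if its values lie in $\{0,1,\dots,2^b-1\}$. The *$b$-bit gap* of an instance is $w^*$ divided by the largest value of a $b$-bit length function. Let $\Gamma(m,b)$ be the largest such gap over connected graphs with at most $m$ edges and *all-pairs demands*, that is, one unit of demand between every two nodes.

**Theorem 1.1** For $\sqrt{\log m}\le b\le\log m$, we have $\Gamma(m,b)=\Theta\big(\sqrt{(\log m)/b}\big)$.

Thus, for $1\le D\le\sqrt{\log m}$, integer lengths up to $m^{1/D}$ lose a factor of $\Theta(\sqrt D)$ in the worst case. Theorem 1.1 is the range in which the following bounds meet.

**Theorem 1.2** Let $1\le b\le\log m$, and let $C$ be a sufficiently large constant.

1. For arbitrary demands, the $b$-bit gap is $O((\log m)/b)$.
2. If $b\ge C\log\log m$, then $\Gamma(m,b)=O\big(\sqrt{(\log m)/b}+(\log m)/b^{3/2}\big)$.
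3. $\Gamma(m,b)=\Omega\big(\sqrt{(\log m)/b}+(\log m)/2^b\big)$, even for simple graphs.

The lower bound survives, up to a small factor, if the lengths are arbitrary real numbers and we limit only how many different ones occur.

**Theorem 1.3** Let $r\ge1$ be an integer with $x=(\log m)/r\ge2$. There is a graph with at most $m$ edges, possibly parallel, in which for all-pairs demands every length function with at most $r$ distinct positive values has value $O\big(w^*\sqrt{(\log x)/x}\big)$.

Both economies of [11] are therefore optimal up to constant factors, even for a certificate that only has to come within a constant factor of $w^*$.

| Number of bits | Lower bound | Upper bound |
|---|---|---|
| $b=O(1)$ | $\log m$ | $\log m$ [13] |
| $C\log\log m\le b\le\sqrt{\log m}$ | $\sqrt{(\log m)/b}$ | $(\log m)/b^{3/2}$ |
| $\sqrt{\log m}\le b\le\log m$ | $\sqrt{(\log m)/b}$ | $\sqrt{(\log m)/b}$ |

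Table 1: Bounds on $\Gamma(m,b)$, up to constant factors.

We do not determine $\Gamma(m,b)$ when $b$ is unbounded but $o(\sqrt{\log m})$. Nor do we know whether the upper bound of Theorem 1.1 extends to arbitrary demands.

The closest earlier work concerns directed graphs. Onaga and Kakusho [17] considered feasibility tests with lengths in $\{0,\dots,T\}$, and asked how large $T$ must be for a given digraph. Debgupta, Skutella and Warode [7, Appendix F] recently showed that the required $T$ is at most exponential in the size of the network, and is not bounded in terms of the number of commodities. They also showed that bounded lengths do not improve the worst-case gap in their setting.

For undirected graphs, cuts give the upper bound $O(\log m)$ for every $b$ [13, 14]. We know of no earlier trade-off between the gap and $b$, although part 1 of Theorem 1.2 follows quickly from the tree embedding of Fakcharoenphol, Rao and Talwar [10]. Bernstein, Bodwin and Wein [3] ask how large edge weights must be to preserve which paths are shortest; a certificate is free to change the shortest paths. Work on 0-extension and contraction-based flow sparsifiers [9, 6] limits the number of points of a metric rather than its lengths.

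Random partitions such as those of [10] lose a factor proportional to the growth rate of balls, which is $(\log m)/b$ at a typical scale. To obtain the square root of this factor, we compare the distributions of random walks started at different nodes. This gives a Euclidean metric that may distort distances badly, but is nevertheless long along every path between distant nodes. For the lower bounds, we show that lengths concentrated on few edges of a $D$-dimensional torus waste a factor of $\sqrt D$. The tools we borrow are credited where they are used.

## 2 Preliminaries and Definitions

In this section we fix notation and record two standard reductions. Graphs are connected and may have parallel edges, and we assume $m\ge4$. We write $\log$ for the logarithm to base 2. All implied constants are absolute.

Averages over pairs of nodes are over all $n^2$ ordered pairs. If $\bar d_\ell$ is the average distance, then for all-pairs demands $\mathrm{val}(\ell)=n^2\bar d_\ell/(2|\ell|_1)$. For a set $X$ of nodes, $\partial X$ is the number of edges leaving $X$. The *value of the cut* $X$ is $|X|(n-|X|)/\partial X$. It is at most the all-pairs value of the 1-bit function that marks the edges leaving $X$.

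**Lemma 2.1** Some length function $\ell$ with positive integer values has $|\ell|_1\le2m$ and $\mathrm{val}(\ell)\ge w^*/2$.

*Proof:* Scale an optimal $\ell^*$ so that $|\ell^*|_1=m$, and let $\ell=\lfloor\ell^*\rfloor+1$. ∎

For positive integer lengths $\ell$, let $G_\ell$ be obtained by replacing each edge $e$ by a path of $\ell(e)$ edges. We write $\mathit{dist}$, without a subscript, for distance measured in edges. In $G_\ell$ it agrees with $\mathit{dist}_\ell$ on the original nodes.

Given integer lengths $y$ on $G_\ell$ and an integer $\tau$, let $y^\tau(e)$ be the smaller of $\tau$ and the $y$-length of the path replacing $e$. Then for original nodes $u,v$,

$$|y^\tau|_1\le|y|_1,\qquad \mathit{dist}_{y^\tau}(u,v)\ge\min\{\tau,\mathit{dist}_y(u,v)\}.\tag{1}$$

The next lemma is the case distinction of Leighton and Rao [13].

**Lemma 2.2** For all-pairs demands and any length function $\ell$, either some cut has value at least $\mathrm{val}(\ell)/4$, or at least half of all pairs are at distance at least $\bar d_\ell/4$.

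*Proof:* If the second statement fails, then for some node $u$ the set $B$ of nodes within distance $\bar d_\ell/4$ of $u$ has more than $n/2$ elements. The average distance from $u$ is at least $\bar d_\ell/2$, so the average distance from $B$ is at least $\bar d_\ell/4$. The sets $X_t=\{v:\mathit{dist}_\ell(v,B)>t\}$, $t\ge 0$, avoid $B$ and satisfy $\int|X_t|\,dt\ge n\bar d_\ell/4$ and $\int\partial X_t\,dt\le|\ell|_1$. One of them has value at least $n^2\bar d_\ell/(8|\ell|_1)$. ∎

## 3 Arbitrary demands

In this section we prove part 1 of Theorem 1.2. We use the theorem of [10] in the following form. Every graph with $N\ge2$ nodes has random partitions $\Pi_1,\Pi_2,\dots$ of its nodes such that two nodes in the same part of $\Pi_j$ are at distance less than $2^j$, and every edge $e$ satisfies

$$\sum_j2^j\Pr[\Pi_j\text{ separates the ends of }e]=O(\log N).$$

**Theorem 3.1** For arbitrary demands and $1\le b\le\log m$, the $b$-bit gap is $O((\log m)/b)$.

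*Proof:* Let $\ell$ be $2^b$ times the function of Lemma 2.1, and take the partitions of $G_\ell$. Let $y_j$ mark the edges cut by $\Pi_j$. Fix an outcome with $\sum_j2^j|y_j|_1=O(|\ell|_1\log m)$, and let $\tau=2^b-1$.

Consider two distinct original nodes, at distance $R\ge2^b$. A path with $c$ marked edges has its ends at distance less than $(c+1)2^j$. Hence the $y_j$-distance of the two nodes is at least $\lfloor R/2^j\rfloor$. There are $b$ indices $j\ge1$ with $1\le R/2^j<2^b$, and by (1) the $y_j^\tau$-distance is at least $R/2^{j+1}$ for each of them. Therefore

$$\sum_j2^j\sum_id(i)\,\mathit{dist}_{y_j^\tau}(s_i,t_i)\ge\frac b2\sum_id(i)\,\mathit{dist}_\ell(s_i,t_i).$$

Dividing by $\sum_j2^j|y_j^\tau|_1$ shows that some $y_j^\tau$ has value $\Omega(w^*b/\log m)$. ∎

## 4 Rounding by random walks

In this section we prove the following rounding theorem, and deduce part 2 of Theorem 1.2.

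**Theorem 4.1** Consider a graph with $M\ge4$ edges, a number $\Delta>0$, and an integer $b\ge C\log\log M$. There are integer lengths $y\ge0$ and an integer $1\le\tau<2^b$ such that $\mathit{dist}_y(u,v)\ge\tau$ whenever $\mathit{dist}(u,v)\ge\Delta$, and

$$|y|_1=O\Big(\gamma\,\frac{\tau M}{\Delta}\Big),\qquad\text{where }\gamma=1+\sqrt{\frac{\log M}{b}}+\frac{\log M}{b^{3/2}}.$$

If $\lceil\Delta\rceil<2^b$, take $y=1$ and $\tau=\lceil\Delta\rceil$. If $\Delta>M$, take $y=0$ and $\tau=1$. So assume $2^b-1<\Delta\le M$. Let $N\le 2M$ be the number of nodes, and set

$$L=\lceil8\ln(16M^2)\rceil,\qquad J=\lfloor b/7\rfloor,\qquad\sigma=\lfloor\Delta/2^{5J}\rfloor\ge1,\qquad r_0=4^J\sigma .$$

We have $J=O(L)$. By the choice of $C$, we may assume that $2^J/L$ exceeds any given constant.

The proof has three steps. First, we find a small family of potentials that witness large distances. Second, we construct a Euclidean metric that is small on an average edge and locally dominates smoothed versions of these potentials. Third, we sample integer lengths from this metric.

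### 4.1 A small family of potentials

A *potential* is a function on the nodes that changes by at most 1 across each edge. We use distances to random sets, as in the embeddings of Bourgain [5] and Matoušek [15].

**Lemma 4.2** There is a family $\mathcal F$ of $O(N^{1/J}L^2)$ potentials with the following property. For every node $x$ there are an integer $r(x)\in[r_0,\Delta/8]$ and a $\varphi\in\mathcal F$ such that $\varphi(x')-\varphi(x)\ge2r(x)$ whenever $\mathit{dist}(x,x')=4r(x)$.

*Proof:* Let $B(x,r)$ be the closed ball of radius $r$. For some $r=8^ir_0$ with $0\le i<J$ we have $|B(x,8r)|\le N^{1/J}|B(x,r)|$. Let $r(x)$ be this $r$.

Let $p$ be the power of two with $1/4<p|B(x,8r)|\le1/2$, and put each node in a set $Z$ independently with probability $p$. With probability at least $N^{-1/J}/8$, the set $Z$ has exactly one node in $B(x,8r)$, and this node lies in $B(x,r)$. In that case $\varphi=\mathit{dist}(\cdot,Z)$ is at most $r$ at $x$, and at least $3r$ at distance $4r$ from $x$.

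Draw $\lceil8N^{1/J}\ln(2N)\rceil$ sets for each of the $O(L)$ possible values of $p$, discarding empty ones. With probability at least $1/2$, every node is served. ∎

### 4.2 A Euclidean metric

Consider the random walk that stays in place with probability $1/2$ and otherwise follows a random incident edge. It is reversible, with stationary distribution $\pi(x)=\deg(x)/2M$. Let $P$ be its transition operator, and let $\mu_x^t$ be its distribution after $t$ steps from $x$. For times $t_1,\dots,t_J$, define

$$h_j(x,x')=\Big\|\sqrt{\mu_x^{t_j}}-\sqrt{\mu_{x'}^{t_j}}\Big\|_2,\qquad\rho(x,x')^2=\frac1J\sum_{j=1}^Jt_j\,h_j(x,x')^2 .$$

The next lemma bounds $\rho$ by the growth of entropy, in the manner of Benjamini, Duminil-Copin, Kozma and Yadin [2].

**Lemma 4.3** There are integers $t_j\in[4^j\sigma^2,\,2\cdot4^j\sigma^2)$ for which the average of $\rho^2$ over the edges is at most $8(\ln N)/J$.

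*Proof:* Let $H_t\in[0,\ln N]$ be the $\pi$-average of the entropy of $\mu_x^t$. Since $\mu_x^{t+1}=\sum_{x'}P(x,x')\mu_{x'}^t$, we have

$$H_{t+1}-H_t=\tfrac12\,\mathbf E\big[\mathrm{KL}(\mu_x^t\,\|\,\mu_x^{t+1})+\mathrm{KL}(\mu_{x'}^t\,\|\,\mu_x^{t+1})\big],$$

where $(x,x')$ is a uniformly random oriented edge. In particular, $H_t$ is nondecreasing. The inequality $\mathrm{KL}(\mu\|\nu)\ge\|\sqrt\mu-\sqrt\nu\|_2^2$ and the triangle inequality give

$$\mathbf E\,\big\|\sqrt{\mu_x^t}-\sqrt{\mu_{x'}^t}\big\|_2^2\le4(H_{t+1}-H_t).$$

Choose $t_j$ to minimize $H_{t+1}-H_t$ in its interval. Then $t_j(H_{t_j+1}-H_{t_j})$ is at most twice the increase of $H$ over the interval. The intervals are disjoint, so summing over $j$ proves the lemma. ∎

Fix these times. For a potential $\varphi$, define

$$\hat\varphi=\frac1J\sum_jP^{t_j}\varphi,\qquad s_j(x)^2=\sum_v\mu_x^{t_j}(v)\,(\varphi(v)-\varphi(x))^2,\qquad a_\varphi(x)^2=\frac1J\sum_j\frac{s_j(x)^2}{t_j}.$$

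**Lemma 4.4** If $x$ and $x'$ are adjacent, or if $\rho(x,x')\le\sigma/\sqrt J$, then

$$|\hat\varphi(x)-\hat\varphi(x')|\le2\big(a_\varphi(x)+a_\varphi(x')+1\big)\,\rho(x,x').$$

*Proof:* Fix $j$. Let $\mu,\mu'$ be the two distributions at time $t_j$, and let $c,c'$ be the corresponding means of $\varphi$. We have $c-c'=\sum(\sqrt\mu-\sqrt{\mu'})(\sqrt\mu+\sqrt{\mu'})(\varphi-c)$. The two standard deviations of $\varphi$ are at most $s_j(x)$ and $s_j(x')$, so the Cauchy–Schwarz inequality gives

$$|c-c'|\le h_j\cdot\big(s_j(x)+s_j(x')+|c-c'|\big).$$

If $h_j\le1/2$, it follows that $|c-c'|\le2h_j(s_j(x)+s_j(x'))$. If $h_j>1/2$, then $\rho>\sigma/\sqrt J$, so the nodes are adjacent and $|c-c'|\le s_j(x)+s_j(x')+1$. In both cases $|c-c'|\le2h_j(s_j(x)+s_j(x')+1)$. Average over $j$ and apply Cauchy–Schwarz again. ∎

It remains to control $a_\varphi$ for all $\varphi\in\mathcal F$ at once. Averaging over $J$ time scales makes its tail decay exponentially in $J$. We use the Lyons–Zheng decomposition into forward and backward martingales, which Naor, Peres, Schramm and Sheffield [16] applied to metric spaces.

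**Lemma 4.5** Every potential $\varphi$ satisfies $\sum_x\pi(x)\exp\big(Ja_\varphi(x)^2/32\big)\le2^{J+1}$.

*Proof:* Let $X_0,\dots,X_{t_J}$ be the stationary walk. Put

$$\alpha_i=\varphi(X_i)-P\varphi(X_{i-1}),\qquad\beta_i=\varphi(X_{i-1})-P\varphi(X_i).$$

The $\alpha_i$ are martingale differences, and by reversibility so are the $\beta_i$ in reverse order. Each lies, conditionally, in an interval of length 2. By Hoeffding's lemma, both $\mathbf E\,e^{\sum c_i\alpha_i}$ and $\mathbf E\,e^{-\sum c_i\beta_i}$ are at most $e^{\sum c_i^2/2}$ for any constants $c_i$.

Let $\psi=(\varphi+P\varphi)/2$, so that $|\psi-\varphi|\le1/2$ and $\psi(X_i)-\psi(X_{i-1})=(\alpha_i-\beta_i)/2$. Let $Z_j=(\psi(X_{t_j})-\psi(X_0))/\sqrt{t_j}$. For $u\in\mathbf R^J$ we have $\langle u,Z\rangle=\frac12\sum_ic_i(\alpha_i-\beta_i)$, where $c_i=\sum_{j:t_j\ge i}u_j/\sqrt{t_j}$. Since $t_{j+1}\ge2t_j$,

$$\sum_ic_i^2=\sum_{j,k}u_ju_k\frac{\min\{t_j,t_k\}}{\sqrt{t_jt_k}}\le|u|^2\sum_{l\in\mathbf Z}2^{-|l|/2}\le6|u|^2 .$$

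By Cauchy–Schwarz, $\mathbf E\,e^{\langle u,Z\rangle}\le e^{3|u|^2}$. Averaging over $u$ with independent centered Gaussian coordinates of variance $1/8$ gives $\mathbf E\,e^{|Z|^2/16}\le2^J$.

Finally, $Ja_\varphi(x)^2\le\mathbf E[\,2|Z|^2+1\mid X_0=x\,]$, and Jensen's inequality completes the proof. ∎

We draw two consequences. Since $\pi(x)\ge1/2M$, every node has $Ja_\varphi(x)^2=O(L)$. Hence, for all $x$,

$$a_\varphi(x)=O(\sqrt L),\qquad|\hat\varphi(x)-\varphi(x)|\le\max_js_j(x)=O(2^J\sigma\sqrt L)\le r_0/8.\tag{2}$$

Next, define $A\ge1$ by

$$A^2=\frac{32}J\ln\big(2^{J+1}4^b|\mathcal F|\big)=O\Big(1+\frac L{J^2}\Big).$$

Call a node *good* if $a_\varphi(x)\le A$ for every $\varphi\in\mathcal F$, and *bad* otherwise. By Lemma 4.5 and a union bound, the bad nodes have $\pi$-measure at most $4^{-b}$.

### 4.3 Sampling the lengths

Since $\rho$ is Euclidean, it is a nonnegative combination of cut metrics [8]. Let $\theta=\sigma/(3L\sqrt J)$. Independently for each cut, take a Poisson number of copies whose mean is the coefficient of the cut divided by $\theta$. Let $z(x,x')$ be the number of chosen cuts that separate $x$ from $x'$. Then $z$ satisfies the triangle inequality, and $z(x,x')$ is Poisson with mean $\rho(x,x')/\theta$.

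A Poisson variable with mean at least $L$ falls below half its mean with probability at most $e^{-L/8}\le1/4N^2$. So with probability at least $3/4$,

$$\rho(x,x')\le\theta\,\big(2z(x,x')+L\big)\quad\text{for all }x,x'.\tag{3}$$

Set $y(e)=z(e)$ if both ends of $e$ are good, and $y(e)=2^bz(e)$ otherwise. At most a fraction $2\cdot4^{-b}$ of the edges have a bad end. By Lemma 4.3 and Cauchy–Schwarz, $\mathbf E|y|_1\le(1+\sqrt2)(M/\theta)\sqrt{8(\ln N)/J}$. We can therefore fix an outcome that satisfies (3) and

$$|y|_1=O\big((M/\theta)\sqrt{L/J}\big).\tag{4}$$

**Lemma 4.6** Every path from a node $x$ to a node at distance $4r(x)$ from $x$ has $y$-length at least $\min\{2^b,\ r(x)/(48A\theta)\}$.

*Proof:* Suppose the length $Y$ of the path is less than $2^b$. Then $y=z$ on the path, and every edge of positive length on it has two good ends. Let $r=r(x)$, and let $\varphi$ be the potential given by Lemma 4.2. By (2), $\hat\varphi$ increases by at least $7r/4$ along the path.

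By (3), the ends of a subpath of length zero have $\rho\le\theta L\le\sigma/\sqrt J$. By Lemma 4.4 and (2), $\hat\varphi$ changes along such a subpath by $O(\sigma\sqrt L)\le r/8$. Delete the longest prefix and suffix of length zero. The remaining path begins and ends with edges of positive length, and $\hat\varphi$ increases along it by at least $r$.

Cut this path into blocks, ending a block as soon as its length exceeds $L$ or the path ends. There are at most $Y/L+1$ blocks. Each begins at a good node $u$ and ends with an edge $vv'$ of positive length, so $v$ and $v'$ are good. The part from $u$ to $v$ has length at most $L$, so $\rho(u,v)\le3\theta L=\sigma/\sqrt J$.

Thus Lemma 4.4 applies to both $(u,v)$ and $(v,v')$, with a factor of at most $6A$. By (3), $\hat\varphi$ changes by at most $12A\theta(Y'+L)$ along a block of length $Y'$. Summing over the blocks gives $r\le24A\theta Y+12A\theta L$. The last term is at most $4A\sigma\le r/2$, and the lemma follows. ∎

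*Proof of Theorem 4.1:* Let $\tau=\lceil\Delta/(384A\theta)\rceil$. Since $\Delta/\theta\le6\cdot2^{5J}L\sqrt J$, we have $\tau<2^{7J}\le2^b$.

Consider a path from $u$ to $v$, where $\mathit{dist}(u,v)\ge\Delta$. Let $x_0=u$, and let $x_{i+1}$ be the first node after $x_i$ on the path at distance $4r(x_i)$ from $x_i$. If $x_k$ is the last node so defined, then $\mathit{dist}(x_k,v)<4r(x_k)\le\Delta/2$. Hence $\sum_{i<k}r(x_i)\ge\Delta/8$. By Lemma 4.6 and integrality, the path has length at least $\tau$.

By (4), $|y|_1=O\big(A\sqrt{L/J}\cdot\tau M/\Delta\big)$, and $A\sqrt{L/J}=O(\gamma)$. ∎

*Proof of Theorem 1.2, part 2:* Take $\ell$ from Lemma 2.1 and apply Lemma 2.2. In the first case a cut suffices. In the second case, apply Theorem 4.1 to $G_\ell$ with $\Delta=\bar d_\ell/4$. By (1), the $b$-bit function $y^\tau$ has value at least $n^2\tau/(4|y|_1)=\Omega(\mathrm{val}(\ell)/\gamma)$. ∎

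## 5 Coarse lengths on a torus

In this section we study a torus of side $q$ and dimension $D$, in which unit lengths give average distance $\Omega(q\sqrt D)$. We show that integer lengths of mean $\bar y$ give average distance only $O(q\bar y)$, once distances are truncated well below $q$. Throughout, $D$ exceeds a large constant, and $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix.

### 5.1 The graph

We need a set of directions of the kind introduced by Kashin. We include the standard proof that one exists.

**Lemma 5.1** There is a set $S\subseteq\{0,\pm1\}^D$ of $s=O(D)$ nonzero vectors, distinct up to sign and including the coordinate vectors, such that

$$|u|\le\frac4s\sum_{g\in S}|\langle u,g\rangle|\quad\text{for all }u\in\mathbf R^D.\tag{5}$$

Let $K$ be the convex hull of $\pm S$. For some constant $c>0$ and every $q\ge D$, at most $q^D/2$ integer points lie in $cq\sqrt D\cdot K$.

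*Proof:* Take the coordinate vectors and $1600D$ independent random sign vectors. With probability $1-o(1)$ they are distinct up to sign.

For a unit vector $u$ and a random sign vector $g$, Khintchine's inequality gives $\mathbf E|\langle u,g\rangle|\ge1/\sqrt3$. By symmetrization and contraction [12], the largest deviation over all unit $u$ of the sample mean from this expectation is on average at most $4\sqrt{D/1600D}=1/10$. With probability at least $1/2$, the sample mean is therefore at least $1/3$ for every unit $u$. This implies (5).

By Carathéodory's theorem, $K$ is covered by at most $2^s$ sets $\mathrm{conv}(\pm S')$ with $|S'|=D$. Each has volume at most $2^DD^{D/2}/D!$, so $\mathrm{vol}(K)^{1/D}=O(1/\sqrt D)$. Since $[0,1]^D\subseteq DK$, the number of integer points in $RK$ is at most $\mathrm{vol}((R+D)K)$. Take $R=cq\sqrt D$. ∎

Let $H_q$ be the graph on $\mathbf Z_q^D$ with an edge from $x$ to $x+g$ for every $x$ and every $g\in S$. By Lemma 5.1, its average distance is $\Omega(q\sqrt D)$.

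Let $\mathbf T=(\mathbf R/q\mathbf Z)^D$, with the uniform probability measure. A point $x\in\mathbf T$ represents the node $\lfloor x\rfloor$. For $v\in\mathbf R^D$, the *coordinate path* from $x$ to $x+v$ joins the two nodes by adjusting one coordinate after another.

If the edges have mean length $\bar y$, then those in any one direction have mean length at most $s\bar y$. For uniformly random $x$, the path has on average $|v_i|$ edges in direction $i$, and their positions are uniform. Hence

$$\mathbf E_x[\text{length of the coordinate path from }x\text{ to }x+v]\le s\bar y\sum_i|v_i|.\tag{6}$$

### 5.2 An inequality for vector fields

The trace of a $D\times D$ matrix can be $\sqrt D$ times its norm. The next lemma says that, on average, this cannot happen for the concentrated part of a gradient. It is a quantitative relative of Alberti's rank-one theorem [1]. The proof adapts the obstacle-problem decomposition that Ouyang, Spector and Stockdale [18] used to obtain a dimension-free weak-type bound for the Riesz transform.

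**Lemma 5.2** Let $W:\mathbf T\to\mathbf R^D$ be Lipschitz, with Jacobian $(\partial_jW_i)=f+R$, where $f$ and $R$ are bounded and measurable. If $f$ vanishes outside a set $F$ of measure $\varepsilon$, then

$$\int\operatorname{tr}f\le2\|f\|_1+3\sqrt{D\varepsilon}\,\|R\|_2 .$$

*Proof:* If $\varepsilon=1$, the claim follows from $\int\operatorname{tr}(f+R)=0$. So assume $\varepsilon<1$ and $\|f\|_1>0$, and let $\lambda=\|f\|_1/\varepsilon$. Let $U$ minimize

$$\int\tfrac12|\nabla U|^2+\lambda|U|-\langle f,U\rangle$$

over matrix-valued functions in the Sobolev space $H^1(\mathbf T)$. This functional is convex and continuous. It is coercive by the Poincaré inequality and $\lambda>\|f\|_1$, so a minimizer exists.

The optimality condition is $\sum_k\partial_k^2U=\mu-f$ for some matrix-valued $\mu$ with $|\mu|\le\lambda$. In particular $U\in H^2$. Let $\Omega=\{U\ne0\}$. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this twice, all second derivatives of $U$ vanish almost everywhere outside $\Omega$.

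To bound the measure of $\Omega$, compare $U$ with $U\max\{0,1-\kappa/|U|\}$ for $\kappa>0$. The latter is a 1-Lipschitz function of $U$, so its gradient is no larger. Minimality gives $\lambda\int\min\{\kappa,|U|\}\le\kappa\|f\|_1$. Dividing by $\kappa$ and letting $\kappa\to0$ shows that $\Omega$ has measure at most $\varepsilon$. Thus $\Sigma=\Omega\cup F$ has measure at most $2\varepsilon$. Outside $\Sigma$ we have $\mu=f=0$, so $\|\mu\|_2\le\lambda\sqrt{2\varepsilon}$.

Let $W'_i=W_i+\sum_j\partial_jU_{ij}$. Then $\sum_j\partial_j^2W'_i=\sum_j\partial_j(\mu+R)_{ij}$ weakly. Testing against $W'$ gives $\|\nabla W'\|_2\le\|\mu+R\|_2$, and Parseval's identity gives $\|\operatorname{div}W'\|_2\le\|\nabla W'\|_2$.

The function $\operatorname{div}(W'-W)$ has integral zero and vanishes outside $\Sigma$. Therefore

$$\int_\Sigma\operatorname{div}W=\int_\Sigma\operatorname{div}W'\le\sqrt{2\varepsilon}\,\big(\lambda\sqrt{2\varepsilon}+\|R\|_2\big)=2\|f\|_1+\sqrt{2\varepsilon}\,\|R\|_2 .$$

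Finally, $\int\operatorname{tr}f=\int_\Sigma(\operatorname{div}W-\operatorname{tr}R)$ and $\int_\Sigma|\operatorname{tr}R|\le\sqrt{2D\varepsilon}\,\|R\|_2$. ∎

### 5.3 Bounding the average distance

**Theorem 5.3** Let $T\ge1$, $q\ge TD^{11}$ and $0\le a<1$. Let $y$ be a length function on $H_q$ with mean $\bar y$, each of whose values is at most $a$ or at least 1. Then the average of $\min\{T,\mathit{dist}_y(u,v)\}$ over all pairs is $O(q\bar y+D^3qa)$.

*Proof:* For $z,x\in\mathbf T$ let $\delta(z,x)=\min\{T,\mathit{dist}_y(\lfloor z\rfloor,\lfloor x\rfloor)\}$, and let $\bar\delta$ be its average. Let $y_g(x)$ be the length of the edge from $\lfloor x\rfloor$ in direction $g$. We smooth $\delta$, express $\bar\delta$ through a vector field, and apply Lemma 5.2.

*Smoothing.* Let $\xi$ be the sum of the vectors $g\in S$ with independent coefficients uniform in $[0,1]$; its density is a box spline [4]. Let $\xi_g$ be the same sum without the term $g$. Fix a $C^1$ function $\eta$ that is 0 on $[0,1/4]$ and 1 on $[3/4,1]$, with $0\le\eta'\le3$. Define

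$$p_u(z,x)=\Pr[\delta(z,x+\xi)>u],\qquad\varphi(z,x)=\int_0^T\eta(p_u(z,x))\,du .$$

Derivatives of these functions are always taken in the second argument. We need three properties of $\varphi$.

(a) Since $\eta$ fixes 0 and 1, we have $|\varphi(z,x)-\delta(z,x)|\le3\,\mathbf E\,\delta(x,x+\xi)$. By (6), the right side has mean at most $3s^2D\bar y\le q\bar y/2$.

(b) Integrating out the coefficient of $g$ shows that the derivative in direction $g$ is

$$\partial_gp_u(z,x)=\Pr[\delta(z,x+\xi_g+g)>u]-\Pr[\delta(z,x+\xi_g)>u].$$

This is continuous in $x$, because $S\setminus\{g\}$ spans $\mathbf R^D$ and so $\xi_g$ has a density. Hence $\varphi(z,\cdot)$ is $C^1$, and $|\partial_g\varphi(z,x)|\le3\,\mathbf E\,y_g(x+\xi_g)$. By (5),

$$|\nabla\varphi(z,x)|\le h(x):=\frac{12}s\sum_g\mathbf E\,y_g(x+\xi_g),\qquad\int h=12\bar y .$$

(c) Let $F$ be the set of $x$ for which, with probability at least $1/4$, the coordinate path from $x$ to $x+\xi$ contains an edge of length at least 1. By (6), $F$ has measure $\varepsilon\le4s^2D\bar y$.

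This path has at most $sD$ edges. So for $x\notin F$ we have $\delta(x,x+\xi)\le sDa$ with probability more than $3/4$, and $\eta'(p_u(z,x))=0$ unless $|u-\delta(z,x)|\le sDa$. Since $|\partial_gp_u|\le1$, we get $|\partial_g\varphi|\le6sDa$. By (5), $|\nabla\varphi(z,x)|\le24sDa$ for $x\notin F$.

*The vector field.* Let $\zeta\in\mathbf R^D$ have independent coordinates, each the sum of two independent uniform variables on $[-q/2,q/2]$. Then $\zeta$ is uniform modulo $q$, and each coordinate has mean zero and variance $q^2/6$. Let $\nu_t$ be the density of $t\zeta$, and let $t_0=1/(sD)$. Define

$$\omega(v)=\int_{t_0}^1\frac vt\,\nu_t(v)\,dt,\qquad W(x)=\int_{\mathbf R^D}\varphi(z,x)\,\omega(x-z)\,dz .$$

The field $\omega$ is Lipschitz and supported in $[-q,q]^D$. So $W$ is a Lipschitz function on $\mathbf T$, and its Jacobian is $A+B$, where

$$A(x)=\int_{t_0}^1\mathbf E\big[\zeta\,\nabla\varphi(x-t\zeta,x)^{\top}\big]\,dt,\qquad B(x)=\int_{\mathbf R^D}\varphi(x-v,x)\,\nabla\omega(v)\,dv .$$

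Substitute $z=x-t\zeta$, integrate over $t$, and use (a) and (6). This gives

$$\int\operatorname{tr}A=\mathbf E_{z,\zeta}\big[\varphi(z,z+\zeta)-\varphi(z,z+t_0\zeta)\big]\ge\bar\delta-2q\bar y .\tag{7}$$

*The estimates.* For any matrix $X$ with $|X|=1$ we have $\mathbf E|X^\top\zeta|^2=q^2/6$. Pairing $A(x)$ with $X$ shows that $|A(x)|\le q\sup_z|\nabla\varphi(z,x)|$. Let $f$ equal $A$ on $F$ and 0 elsewhere. By (b) and (c),

$$\|f\|_1\le12q\bar y,\qquad|A-f|\le24sDqa .$$

Since $\int|\partial_j\nu_t|=2/(tq)$, each entry of $\nabla\omega$ has $L^1$ norm at most $3\ln(1/t_0)$. Hence $\Lambda:=\int|\nabla\omega|=O(D^2\log D)$. We have $|B|\le T\Lambda$ everywhere, and (a) and (6) give $\|B\|_1\le2\Lambda sDq\bar y$. Therefore

$$D\varepsilon\|B\|_2^2\le8s^3D^3\Lambda^2\,Tq\,\bar y^2=O(q^2\bar y^2),$$

where we used $q\ge TD^{11}$.

Lemma 5.2, with $R=B+(A-f)$, now gives $\int\operatorname{tr}f=O(q\bar y+D^3qa)$. Also $|\operatorname{tr}(A-f)|\le\sqrt D\,|A-f|=O(D^3qa)$. Together with (7), this proves the theorem. ∎

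## 6 Two lower bounds

In this section we apply Theorem 5.3, first to lengths with few bits and then to lengths with few distinct values.

### 6.1 Few bits

To force the truncation of distances, we add a hub whose edges carry a negligible share of the capacity.

**Lemma 6.1** Let $H$ be a simple graph with $N\ge2$ nodes and average distance $\Delta$, and let $\beta\ge1$. Suppose that for all integer lengths $y\ge0$ on $H$, the average of $\min\{2^{b+1},\mathit{dist}_y\}$ is at most $\beta\bar y$. Then some simple graph with at most $N^4$ edges has all-pairs $b$-bit gap $\Omega(\Delta/\beta)$.

*Proof:* Replace each node of $H$ by a group of $N$ nodes, and each edge by a complete bipartite graph. Let $m_0\ge N^3/2$ be the resulting number of edges. Add a hub adjacent to all $N^2$ nodes.

Give the hub edges length $N$ and all others length 1. The total length is at most $3m_0$, and no distance is smaller than the corresponding distance in $H$. Hence $w^*\ge N^4\Delta/(6m_0)$.

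Now let $y$ be $b$-bit. Because of the hub, all distances are less than $2^{b+1}$. Choose one node from each group at random, and apply the hypothesis to the resulting copy of $H$. Taking expectations, the distances of ordered pairs in different groups sum to at most $N^4\beta|y|_1/m_0$.

By the triangle inequality through a random node of another group, the pairs within groups contribute at most twice this amount. The distances to the hub sum to at most $|y|_1$. Hence $\mathrm{val}(y)\le\frac32N^4\beta/m_0+1=O(N^4\beta/m_0)$. ∎

*Proof of Theorem 1.2, part 3:* First let $H$ be a 3-regular expander with $N=\Theta(m^{1/4})$ nodes, so that $\Delta=\Omega(\log m)$. Given integer lengths, consider the components formed by the edges of length zero. By expansion, those with at most $N/2$ nodes contain $O(N\bar y)$ nodes in total. Every pair at positive distance has a node in such a component. So Lemma 6.1 applies with $\beta=O(2^b)$, and $\Gamma(m,b)=\Omega((\log m)/2^b)$. For $b\le\frac12\log\log m$ this proves the whole claim.

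For larger $b$, let $H=H_q$ with $q=2^{b+1}D^{11}$. We can choose $D=\lfloor c'(\log m)/b\rfloor$, for a constant $c'>0$, so that $q^{4D}\le m$. If $D$ is bounded, there is nothing to prove, since every gap is at least 1. Otherwise $\Delta=\Omega(q\sqrt D)$, and Theorem 5.3 with $a=0$ gives $\beta=O(q)$. By Lemma 6.1, $\Gamma(m,b)=\Omega(\sqrt D)$. ∎

Parts 2 and 3 of Theorem 1.2 together give Theorem 1.1.

### 6.2 Few distinct values

We superimpose tori of $2r$ different mesh sizes. A length function with $r$ values has no value near the natural edge length of at least half of them.

*Proof of Theorem 1.3:* Let $q_i=D^{15i}$ for $1\le i\le2r$, and let $Q=q_{2r}$. The node set is $\mathbf Z_Q^D$, so $n=Q^D$. For every node $u$, every $g\in S$ and every $i$, put $q_i$ parallel edges of *type $i$* from $u$ to $u+(Q/q_i)g$. The edges of type $i$ form disjoint copies of $H_{q_i}$ with repeated edges.

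The logarithm of the number of edges is $O(rD\log D)$, so we can take $D=\Theta(x/\log x)$. We may again assume that $D$ is large.

Give the edges of type $i$ length $1/q_i$. The total length is $2rns$, and a path of length $R$ has its displacement in $RQ\cdot K$. By Lemma 5.1, the average distance is $\Omega(\sqrt D)$, so $w^*=\Omega(n\sqrt D/(rs))$. It remains to show that every $y$ with at most $r$ distinct positive values has value $O(n/(rs))$.

Let $\bar y_i$ be the mean length of the edges of type $i$, so that $|y|_1=ns\sum_iq_i\bar y_i$. Let $\bar\delta$ be the average of $\min\{1,\mathit{dist}_y\}$. The open intervals $(D^{-4}/q_i,\ D^{11}/q_i)$ are disjoint, so at least $r$ of them contain no value of $y$.

For such an $i$, multiply $y$ by $T=q_i/D^{11}$. Apply Theorem 5.3 with $a=D^{-15}$ to each copy of $H_{q_i}$, keeping the shortest edge of each parallel class. After dividing by $T$, the average of $\min\{1,\mathit{dist}_y\}$ over pairs in the same copy is $O(q_i\bar y_i+1/D)$.

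A uniformly random pair is obtained from such a pair by moving its second node by a random vector in $\{0,\dots,Q/q_i-1\}^D$. Applying (6) to the edges of type $2r$ gives

$$\bar\delta\le O(q_i\bar y_i+1/D)+\frac{sD}{q_i}\,Q\bar y_{2r}.$$

Sum over $r$ such indices, and use $\sum_isD/q_i\le1$:

$$r\bar\delta=O\Big(\frac{|y|_1}{ns}+\frac rD\Big).\tag{8}$$

If $y$ marks the edges of a cut $X$, we can take $a=0$, and the term $r/D$ disappears. Since $|X|(n-|X|)\le n^2\bar\delta/2$, every cut has value $O(n/(rs))$. This settles the first case of Lemma 2.2.

In the second case we may assume $\mathrm{val}(y)>0$, and scale $y$ so that $\bar d_y=4$. Then $\bar\delta\ge1/2$, so (8) gives $|y|_1=\Omega(rns)$. Hence $\mathrm{val}(y)=2n^2/|y|_1=O(n/(rs))$. ∎
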